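# Lower bounds at constant componentwise accuracy for structured variational inequalities, with an application to traffic equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Peaceman-Rachford splitting method (PRSM) with logarithmic-quadratic proximal (LQP) regularization is designed for variational inequalities with constraints $Ax+By=b$, $x,y\ge0$. When $A$, $B$, $b$ are nonnegative, all constraints can be met to a fixed relative accuracy in polylogarithmically many parallel iterations. We show that this fails when $B$ changes sign. For each fixed relative tolerance $\varepsilon<1$ we construct solvable instances with 0/1 matrices $A$ and $-B$ and with $N$ nonzero entries. On these instances, $N^{\Omega(1)}$ steps are needed to meet every constraint within relative tolerance $\varepsilon$ plus absolute tolerance $N^{-1/2}$. The bound holds for methods that start from constant vectors and use entrywise operations, label-independent solutions of the two subproblems, and exact linear algebra with diagonal weights. We also prove that, unless EXP = PSPACE, no deterministic polylogarithmic-space algorithm, and hence no NC algorithm, reaches this accuracy on all solvable systems with this sign pattern. This remains true if the two sides of each constraint may differ by a factor $2^{(\log N)^{1-\tau}}$, for any fixed $\tau\in(0,1)$. As an application, we bound from below the number of diagonally weighted linear solves needed to reach inverse-polynomial accuracy in capacitated traffic equilibrium problems with prescribed routes.

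**MSC:** 90C33; 90C05; 90C60; 68Q17

**Keywords:** splitting methods; structured variational inequalities; componentwise backward error; lower complexity bounds; traffic equilibrium problems

## 1 Introduction

We consider the structured variational inequality of finding $(x^*,y^*)\in\Omega$ with

$$(x-x^*)^\top f(x^*)+(y-y^*)^\top g(y^*)\ge0,\quad\forall (x,y)\in\Omega, \tag{1}$$

where $f$ and $g$ are continuous and monotone, and

$$\Omega=\{(x,y)\mid Ax+By=b,\ x\ge0,\ y\ge0\}.$$

We write $N$ for the number of nonzero entries of $(A,B)$. Logarithms are to base 2.

Splitting methods treat the two blocks of (1) in turn. Combining the strictly contractive PRSM [1] with LQP regularization [2] leads to schemes of the form

$$\begin{cases}
f(x^{k+1})-A^\top[\lambda^k-\beta_1(Ax^{k+1}+By^k-b)]+R\,\psi(x^{k+1},x^k)=0,\\
\lambda^{k+\frac12}=\lambda^k-r_1\beta_1(Ax^{k+1}+By^k-b),\\
g(y^{k+1})-B^\top[\lambda^{k+\frac12}-\beta_2(Ax^{k+1}+By^{k+1}-b)]+S\,\psi(y^{k+1},y^k)=0,\\
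\lambda^{k+1}=\lambda^{k+\frac12}-r_2\beta_2(Ax^{k+1}+By^{k+1}-b).
\end{cases} \tag{2}$$

Here $\psi(u,\bar u)=u-\bar u+\mu(\bar u-\bar u^2/u)$ entrywise, and $R,S$ are positive diagonal matrices. Sun and Liu [3] studied an inexact scheme of this type, gave an ergodic $O(1/t)$ estimate, and applied it to traffic equilibrium with link capacities.

The constant in such an estimate is a weighted distance to a solution, so it depends on the size and scaling of the problem. It is natural to ask whether better weights, regularizers or relaxation rules can essentially remove this dependence. To make the question precise, we measure each constraint against its own terms. For $\varepsilon\in[0,1)$ and $\delta\ge0$, call $(x,y)\ge0$ an *$(\varepsilon,\delta)$-solution* if

$$|Ax+By-b|\le\varepsilon\,(|A|x+|B|y+|b|)+\delta\mathbf 1, \tag{3}$$

with entrywise absolute values. For $\delta=0$ this is the componentwise backward error test of Oettli and Prager [4]. It asks only for approximate feasibility, so a lower bound for (3) applies to every stopping rule for (1) that includes (3).

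For nonnegative data, as in the path-flow traffic model where $B=I$, the test (3) can be met quickly. Following Luby and Nisan [5], Young [6] solved mixed packing and covering systems to relative accuracy $\varepsilon$ in $\operatorname{polylog}(N)/\varepsilon^4$ parallel time. Mahoney *et al.* [7] reduced the exponent to 3, and Diakonikolas and Kornowski [8] recently obtained exponent 1 for pure packing and covering, both up to logarithmic factors. Such bounds are called width-independent. The question is whether some method reaches (3) for general signs in a number of iterations polynomial in $1/\varepsilon$ and $\log(N/\delta)$, at least when the data and a solution are bounded.

The usual lower bounds do not decide this. Those for first-order methods [9] pass information along a long chain of constraints, and so do the classical P-hardness proofs for linear programming [10, 11]. Relative errors compound along a chain. For example, put

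$$\kappa=\frac{1+\varepsilon}{1-\varepsilon}.$$

Then $u_t=\min\{1,\delta\kappa^t\}$ passes the test for the equations $u_0=0$, $u_{t+1}=u_t$. For fixed $\varepsilon>0$, the chain forgets its origin after $O(\log(1/\delta))$ links.

We answer the question negatively in two ways. Both results concern systems in which $A$, $-B$, $b$ and some exact solution have entries in $\{0,1\}$.

- **An unconditional bound (Theorem 3.1).** Every method of the form of Algorithm 1 below needs at least $N^{1/(5+8\log\kappa)}/200$ steps to find an $(\varepsilon,N^{-1/2})$-solution of an explicit family of instances. A step may solve a subproblem of (2) exactly. It may also solve diagonally weighted linear systems involving the whole constraint matrix.
- **A conditional bound (Theorem 3.2).** Fix $\tau\in(0,1)$. Unless EXP = PSPACE, no deterministic polylogarithmic-space algorithm finds an $(\varepsilon,N^{-\tau})$-solution of every such system, even for $\kappa=2^{(\log N)^{1-\tau}}$.

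Our instances consist of consistency equations between local distributions, as in the Sherali-Adams hierarchy [12]. The closest earlier work is that of Kalai, Raz and Regev [13], who derived space hardness of linear programming from the no-signaling proofs of [14]. There the consistency equations hold exactly or up to very small additive errors, so the case $\varepsilon=0$ of Theorem 3.2 should be regarded as essentially known. The combination of algebraic fingerprints with bisection comes from the refereed games of Feige and Kilian [15]. We use it so that errors compound only logarithmically many times, which lets every equation be violated by a large factor.

The symmetry argument for Theorem 3.1 is in the spirit of lower bounds for color refinement [16] and of their connection with linear programming [17]. An additional argument makes it survive exact linear solves. The known lower bounds for interior-point methods [18, 19] concern the duality gap and restrict the search directions or the neighborhood of the central path. To our knowledge, no superpolylogarithmic bound was known for (3) with fixed $\varepsilon>0$ and inverse-polynomial $\delta$.

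Section 2 collects three estimates and defines the class of methods. Section 3 proves the two main theorems. Section 4 treats traffic equilibrium, and Section 5 concludes.

## 2 Preliminaries

Let $q$ be an odd prime and $\mathbb F$ the field with $q$ elements. In our instances the variables are grouped into *tables*. An $x$-table is indexed by a finite set, and a $y$-table by $\mathbb F^2$. For a table $u$ and a set $Z$ of its indices, $u[Z]$ is the sum of the corresponding entries.

A *marginal system* has rows of two kinds.

- A $y$-table $y$ may be *attached* to an $x$-table $x$ by a map $\pi$ from the index set of $x$ to $\mathbb F^2$. This contributes the $q^2$ rows $x[\pi^{-1}(c)]-y(c)=0$, $c\in\mathbb F^2$.
- A *normalizing row* has the form $x[E]=1$.

Thus $A$, $-B$, $b$ have entries in $\{0,1\}$, and $B$ has at most one nonzero entry in each row.

In Lemmas 2.1 and 2.2 we fix an $(\varepsilon,\delta)$-solution of a marginal system with $\delta\le q^{-2}$.

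**Lemma 2.1** *If $y$ is attached to $x$ by $\pi$ and $Z\subseteq\mathbb F^2$, then*

$$y[Z]\le\kappa\big(x[\pi^{-1}Z]+|Z|q^{-2}\big),\qquad x[\pi^{-1}Z]\le\kappa\big(y[Z]+|Z|q^{-2}\big).$$

*For a normalizing row, $x[E]\le2\kappa$ and $1\le\kappa(x[E]+q^{-2})$.*

*Proof* Each row equates two nonnegative quantities $P$ and $P'$, and (3) reads $|P-P'|\le\varepsilon(P+P')+\delta$. Since $1/(1-\varepsilon)\le\kappa$, we get $P\le\kappa(P'+\delta)$ and $P'\le\kappa(P+\delta)$. This gives the last assertion. Summing over $c\in Z$ gives the first. □

**Lemma 2.2** *Let $y,y',y''$ be attached to the same table $x$ by $\pi,\pi',\pi''$, with repetitions allowed. Let $Z,Z',Z''\subseteq\mathbb F^2$ have at most $q$ elements each, and suppose that*

$$\pi^{-1}Z\subseteq(\pi')^{-1}Z'\cup(\pi'')^{-1}Z''.$$

*Then*

$$y[Z]+\frac3q\le\kappa^2\Big(y'[Z']+\frac3q+y''[Z'']+\frac3q\Big). \tag{4}$$

*Proof* By Lemma 2.1 and the inclusion,

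$$y[Z]\le\kappa\Big(x[(\pi')^{-1}Z']+x[(\pi'')^{-1}Z'']+\frac1q\Big)\le\kappa^2\Big(y'[Z']+y''[Z'']+\frac3q\Big).$$

Add $3/q$ and use $\kappa\ge1$. □

**Lemma 2.3** *Split $[0,n]$ repeatedly into unit intervals, dividing $[s,t]$ at $h=\lfloor(s+t)/2\rfloor$. Suppose that nonnegative numbers satisfy $d_{[s,t]}\le\kappa^2(d_{[s,h]}+d_{[h,t]})$ at every split. Then*

$$d_{[0,n]}\le\kappa^{2\lceil\log n\rceil}\sum_{t=0}^{n-1}d_{[t,t+1]}.$$

*Proof* Apply the hypothesis recursively. Each unit interval is reached once, after at most $\lceil\log n\rceil$ splits. □

We now describe the methods covered by Theorem 3.1. Let $\mathcal I$ be the disjoint union of the $x$-columns, the $y$-columns and the rows. A vector on part of $\mathcal I$ is extended by zero. Put

$$M=\begin{pmatrix}0&0&A^\top\\0&0&B^\top\\A&B&0\end{pmatrix}.$$

---

**Algorithm 1** A general symmetric method

**Input** $A,B,b$. Initially, $b$ and the indicator vectors of the three parts of $\mathcal I$ are *available*.

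At any time and at no cost, the method may take available vectors $v^1,\dots,v^k$ and any function $\varphi:\mathbb R^k\to\mathbb R$, and make $(\varphi(v^1_j,\dots,v^k_j))_{j\in\mathcal I}$ available.

**while** not stopped, **do** one of the following steps.

1. *Linear step.* Let $\mathcal A$ be the real matrix algebra generated by $M$ and the matrices $\operatorname{diag}(v)$ with $v$ available. Make available finitely many vectors $Gv$, where $G\in\mathcal A$ and $v$ was available before this step.
2. *Subproblem step.* Choose $A$ or $B$. Make available finitely many vectors supported on the rows and columns of the chosen matrix. They must be unchanged by every permutation of these rows and columns that preserves the chosen matrix and all previously available vectors.

**end while**

**Output** the column parts $(x,y)$ of an available vector.

---

All choices may depend arbitrarily on the instance and the history. In particular, norms, inner products and optimal step sizes cost nothing.

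**Remark 2.1** Suppose that $f$ and $g$ each apply one scalar function to all entries, for example $f=g=0$, or $f(x)=x$ and $g(y)=y$. With constant starting vectors, Algorithm 1 includes the following methods.

- Scheme (2), with $O(1)$ steps per iteration, when the diagonals of $R$ and $S$ are available. Each subproblem has a unique positive solution [3, Lemma 2.2], which therefore inherits all symmetries of its data. Inexact solutions are allowed if the inner solver is deterministic and commutes with relabeling. All parameters may change at every iteration.
- The alternating direction method, linearized splitting methods and simultaneous multiplicative updates, with averaging, restarts, anchoring or Anderson extrapolation.
- Newton, reweighted least squares and primal-dual interior-point iterations with available diagonal weights. Indeed, $\mathcal A$ contains the zero-padded matrices $A$ and $B$ and is closed under transposition. It is also closed under pseudoinversion, because $G^\dagger=(G^\top G)^\dagger G^\top$ and $(G^\top G)^\dagger$ is a polynomial in $G^\top G$.

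**Remark 2.2** A lower bound for an explicit instance needs some restriction, since an unrestricted method could simply print the solution. Algorithm 1 excludes random starting points, rules that use the order of the variables, and weights such as leverage scores that are read from the entries of a matrix in $\mathcal A$. Theorem 3.2 makes no symmetry assumption.

## 3 Iteration lower bound and parallel hardness

We first construct the instances for Algorithm 1. Fix $\varepsilon\in[0,1)$ and an integer $m\ge2$, and put $L=2^m$. By Bertrand's postulate, there is a prime $q$ with

$$20L\kappa^{2m+4}<q\le40L\kappa^{2m+4}. \tag{5}$$

Let $Q=(q-1)/2$. For $0\le t\le L$ and $1\le i\le Q$, define a linear form on $\mathbb F^2$ by

$$\ell_{t,i}(p)=p_1+(-1)^t\,i\,p_2.$$

The elements $\pm1,\dots,\pm Q$ of $\mathbb F$ are distinct. Hence the following properties hold.

- **(P1)** For fixed $t$, a nonzero point $p$ satisfies $\ell_{t,i}(p)=0$ for at most one $i$.
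- **(P2)** For all $i,i'$, the map $(\ell_{t,i'},\ell_{t+1,i})$ is a bijection of $\mathbb F^2$.

Write $\pi_{t,i}=(\ell_{t,i},\ell_{t+1,i})$. Call an interval *dyadic* if it occurs when $[0,L]$ is split as in Lemma 2.3. The system $\mathcal P_m$ has the following tables, with all arguments $a,e,c$ in $\mathbb F$:

- $x_t(p)$, $p\in\mathbb F^2$, for $0\le t<L$;
- $y^i_{[s,t]}(a,c)$, for each $i$ and each dyadic $[s,t]$;
- $x^i_{[s,t]}(a,e,c)$, for each $i$ and each dyadic $[s,t]$ with $t-s\ge2$.

With $h=(s+t)/2$, its rows are

$$x_t\big(\pi_{t,i}^{-1}(a,c)\big)=y^i_{[t,t+1]}(a,c), \tag{6}$$

$$\begin{aligned}
\sum_e x^i_{[s,t]}(a,e,c)&=y^i_{[s,t]}(a,c),\\
\sum_c x^i_{[s,t]}(a,e,c)&=y^i_{[s,h]}(a,e),\\
\sum_a x^i_{[s,t]}(a,e,c)&=y^i_{[h,t]}(e,c),
\end{aligned} \tag{7}$$

$$\sum_p x_t(p)=1,\qquad\sum_{e,c}x^i_{[0,L]}(0,e,c)=1. \tag{8}$$

This is a marginal system. It is solved exactly by placing mass 1 at the zero index of every table. Its number of nonzero entries is

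$$N=(L-1)Q(3q^3+3q^2)+2LQq^2+Lq^2+Qq^2,$$

and therefore

$$q^4\le N\le2Lq^4. \tag{9}$$

Informally, (6) copies the value 0 from time 0 to time $L$, and (7) protects the copy from compounding errors. The first lemma shows that every approximate solution singles out the value 0 at time $L$.

**Lemma 3.1** *Every $(\varepsilon,N^{-1/2})$-solution of $\mathcal P_m$ satisfies $y^i_{[0,L]}(0,0)\ne y^i_{[0,L]}(0,1)$ for some $i$.*

*Proof* By (9), $N^{-1/2}\le q^{-2}$, so Lemmas 2.1 and 2.2 apply. Put

$$Z=\{0\}\times(\mathbb F\setminus\{0\}),\qquad d^i_J=y^i_J[Z]+3/q.$$

By (P1), the sets $\pi_{t,i}^{-1}Z$, $1\le i\le Q$, are disjoint. Lemma 2.1, (8) and $Q\ge q/3$ give

$$\frac1Q\sum_i d^i_{[t,t+1]}\le\kappa\Big(\frac{2\kappa}{Q}+\frac1q\Big)+\frac3q\le\frac{10\kappa^2}{q}.$$

If $(a,c)\in Z$, then for every $e$ we have $(a,e)\in Z$ or $(e,c)\in Z$. Thus Lemma 2.2 yields

$$d^i_{[s,t]}\le\kappa^2\big(d^i_{[s,h]}+d^i_{[h,t]}\big).$$

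By Lemma 2.3 and averaging, some $i$ satisfies $d^i_{[0,L]}\le10L\kappa^{2m+2}/q$.

For this $i$, the second row of (8) and Lemma 2.1 give

$$1\le\kappa^2\Big(y^i_{[0,L]}(0,0)+y^i_{[0,L]}[Z]+\frac2q\Big).$$

If $y^i_{[0,L]}(0,0)=y^i_{[0,L]}(0,1)$, the right side is at most $2\kappa^2d^i_{[0,L]}\le20L\kappa^{2m+4}/q$. This is less than 1 by (5), a contradiction. □

Next we show that Algorithm 1 needs many steps to separate these two entries.

We assign *times* to the arguments of the tables. The arguments of $y^i_{[s,t]}$ have times $s,t$, and those of $x^i_{[s,t]}$ have times $s,h,t$. Each family of $q^2$ rows in (6) or (7) is also regarded as a table, with the same superscript, arguments and times as the $y$-table occurring in it. Each row in (8) is a table with one entry and no arguments. The tables now partition $\mathcal I$.

For $\rho\ge1$, let $\mathcal F_\rho$ consist of the vectors $v\in\mathbb R^{\mathcal I}$ such that

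- on every table with timed arguments, $v$ does not depend on the arguments of time greater than $\rho$;
- on every table $x_t$ with $t\ge\rho$, $v$ is constant.

These spaces increase with $\rho$. They are defined by equalities between entries, so they are closed under all entrywise operations. The initially available vectors belong to $\mathcal F_1$.

**Lemma 3.2** *If all available vectors lie in $\mathcal F_\rho$, a subproblem step produces vectors in $\mathcal F_{\rho+1}$.*

*Proof* Suppose first that $A$ is chosen. Fix a table $x^i_J$ and one of its times greater than $\rho$. Add 1 to the argument with this time, both in $x^i_J$ and in those of its three row tables (7) where the time occurs. Leave all other indices fixed. This permutation preserves $A$, because the only argument singled out in (8) has time 0. It also preserves every vector of $\mathcal F_\rho$. Hence the new vectors do not depend on that argument on these tables.

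Now let $t\ge\rho+1$ and $p_0\in\mathbb F^2$. Translate the index of $x_t$ by $p_0$, and the index of its $i$th row table (6) by $\pi_{t,i}(p_0)$, for every $i$. Again $A$ and all available vectors are preserved. By (P2), these translations act transitively on each table involved, so the new vectors are constant there. For $t\le\rho$, the space $\mathcal F_{\rho+1}$ imposes no condition on $x_t$ or on its row tables.

If $B$ is chosen, shift an argument of time greater than $\rho$ in one $y$-table and in every row table containing it. This preserves $B$ and the available vectors, and the conclusion follows in the same way. □

A linear step involves the whole matrix. Nevertheless, (P2) prevents it from carrying information far.

**Lemma 3.3** *Let $\rho$ be odd and $\rho\le L-3$. If all available vectors lie in $\mathcal F_\rho$, a linear step produces vectors in $\mathcal F_{\rho+2}$.*

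*Proof* Put $s=\rho+1$. Then $s$ is even and $[s,s+2]$ is dyadic. We construct an $\mathcal A$-invariant subspace between $\mathcal F_\rho$ and $\mathcal F_{\rho+2}$.

Let $\mathcal U$ be the linear span of the functions $p\mapsto\phi(\ell_{s,i'}(p))$, where $1\le i'\le Q$ and $\phi:\mathbb F\to\mathbb R$. For $u\in\mathcal U$, write $u^i=u\circ\pi_{s,i}^{-1}$. By (P2), the sum of $\phi(\ell_{s,i'}(p))$ over a line $\ell_{s+1,i}(p)=c$ equals $\sum_a\phi(a)$. Therefore

$$\sum_a u^i(a,c)\ \text{ is independent of }c,\qquad\forall u\in\mathcal U. \tag{10}$$

Call a table *critical* if it is $x_s$ or has arguments of both times $s$ and $s+1$. Apart from $x_s$, there are four critical tables for each $i$: the table $y^i_{[s,s+1]}$, the two row tables containing it, and $x^i_{[s,s+2]}$.

Let $\mathcal E$ be the space of vectors with the following properties. They vanish outside the critical tables. On $x_s$ they belong to $\mathcal U$. On each critical table with superscript $i$, they equal $u^i$ evaluated at the arguments of times $s,s+1$, where $u\in\mathcal U$ may depend on the table. Put $\mathcal G=\mathcal F_s+\mathcal E$. Then

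$$\mathcal F_\rho\subseteq\mathcal G\subseteq\mathcal F_{s+1}=\mathcal F_{\rho+2}.$$

Every $w\in\mathcal F_\rho$ is constant on each critical table. Hence $\operatorname{diag}(w)$ preserves $\mathcal E$. It also preserves $\mathcal F_s$, and so it preserves $\mathcal G$. It remains to show that $M\mathcal G\subseteq\mathcal G$.

Let $v\in\mathcal F_s$. Between tables with timed arguments, $M$ copies a function up to sign, sums over an argument, or adds an argument on which the function does not depend. None of these operations creates dependence on a time greater than $s$. The rows (8) contribute only constants and functions of an argument of time 0. The contribution of $x_t$ to its row tables (6) is constant if $t\ge s$, and involves only times at most $s$ if $t<s$.

Finally, the contribution of those row tables to $x_t$ is constant if $t>s$, and is unrestricted in $\mathcal F_s$ if $t<s$. For $t=s$ it has the form $\sum_i\phi_i(\ell_{s,i}(p))$, which lies in $\mathcal U$. Thus $Mv\in\mathcal G$.

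Now let $v\in\mathcal E$. Between two critical tables, $M$ preserves the underlying function $u$ up to a factor $1$, $-1$ or $q$. These contributions lie in $\mathcal E$. There are only three other kinds of contribution:

- from $x_s$ to its normalizing row, a single number;
- from $x^i_{[s,s+2]}$ to its row table with times $s,s+2$, the function $\sum_e u^i(a,e)$, which depends only on the argument of time $s$;
- from $x^i_{[s,s+2]}$ to its row table with times $s+1,s+2$, the function $\sum_a u^i(a,e)$, which is constant by (10).

All three lie in $\mathcal F_s$. Hence $\mathcal G$ is invariant under all generators of $\mathcal A$, and the lemma follows. □

**Theorem 3.1** *Let $\varepsilon\in[0,1)$, $\kappa=(1+\varepsilon)/(1-\varepsilon)$ and $m\ge2$. On the solvable system $\mathcal P_m$, every realization of Algorithm 1 that outputs an $(\varepsilon,N^{-1/2})$-solution takes at least*

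$$\frac L2\ \ge\ \frac1{200}\,N^{1/(5+8\log\kappa)}$$

*steps.*

*Proof* By Lemmas 3.2 and 3.3, after $k\le L/2-1$ steps all available vectors lie in $\mathcal F_{2k+1}\subseteq\mathcal F_{L-1}$. For such a vector, $y^i_{[0,L]}(0,c)$ is independent of $c$ for every $i$. By Lemma 3.1, it is not an $(\varepsilon,N^{-1/2})$-solution.

Put $\gamma=5+8\log\kappa$. By (5) and (9), $N\le2\cdot40^4\kappa^{16}L^\gamma$. Since $(2\cdot40^4)^{1/\gamma}\le22$ and $\kappa^{16/\gamma}\le4$, we obtain $N^{1/\gamma}\le88L$. □

For example, the exponent is at least $1/6$ for $\varepsilon\le0.04$. It equals $1/13$ when the two sides of each row may differ by a factor 2.

**Remark 3.1** The bound does not rely on the absence of strictly positive feasible points. Let $\omega=N^{-3/2}/4$, and replace $b$ by $b'=b+\omega(A\mathbf 1+B\mathbf 1)$. The new system has a solution with all entries in $[\omega,1+\omega]$, and $b'\in\mathcal F_1$. Since $\|b'-b\|_\infty\le N^{-1/2}/4$, each of its $(\varepsilon,N^{-1/2}/2)$-solutions is an $(\varepsilon,N^{-1/2})$-solution of $\mathcal P_m$. Hence the same bound holds for the pure backward error test, $\delta=0$, on systems with a positive solution of polynomial range.

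We now remove the symmetry assumption by replacing the copying process with an arbitrary computation.

Consider a Boolean circuit with gates $G_0,\dots,G_{L-1}$, where $L=2^m$ and $m\ge2$. Each gate is either a constant or satisfies $G_t=1-G_jG_{j'}$ with $j,j'<t$. The output is $G_{L-1}$. Evaluating such circuits is P-complete under logarithmic-space reductions [20]. Given $\kappa\ge1$, choose a prime $q$ with

$$144\,mL\kappa^{4m+12}<q\le288\,mL\kappa^{4m+12}. \tag{11}$$

We introduce symbols with values in $\mathbb F$, called *registers*. They are a symbol $o$, the gates $G_t$, and symbols

$$h_{t,k,j}(\xi_1,\dots,\xi_k),\qquad 0\le t<L,\quad1\le k\le m,\quad0\le j<2^{m-k},\quad\xi_1,\dots,\xi_k\in\mathbb F.$$

Let $h_{t,0,j}$ stand for $G_j$ if $j<t$, and for $o$ otherwise. For $\xi\in\mathbb F^m$, write $H_t(\xi)=h_{t,m,0}(\xi)$. If $j=\sum_kj_k2^{k-1}$ in binary, put $\chi_j(\xi)=\prod_{k:j_k=1}\xi_k$.

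The *relations* among the registers are $o=0$, the gate equations, and

$$h_{t,k,j}(\xi_1,\dots,\xi_k)=h_{t,k-1,2j}(\xi_1,\dots,\xi_{k-1})+\xi_k\,h_{t,k-1,2j+1}(\xi_1,\dots,\xi_{k-1}), \tag{12}$$

$$H_0(\xi)=0,\qquad H_{t+1}(\xi)=H_t(\xi)+\chi_t(\xi)G_t\quad(0\le t<L-1). \tag{13}$$

The equation $o=0$, the gate equations and (12) give every register $u$ a unique *true value* $u^*$. We have $H_t(\xi)^*=\sum_{j<t}\chi_j(\xi)G_j^*$, so the true values also satisfy (13).

Define a marginal system $\mathcal Q$ as follows. For each ordered quadruple $W$ of registers, with repetitions allowed, there is a table $x_W$. It is indexed by the assignments in $\mathbb F^4$ that give equal values to equal registers and satisfy every relation whose registers all occur in $W$. A normalizing row sets its total mass to 1.

For each ordered pair $(u,v)$ of registers there is a table $y_{uv}$. For every $W$ and all positions $k\ne k'$, the table $y_{W_kW_{k'}}$ is attached to $x_W$ by projection on these positions. Placing mass 1 on the true values in every table solves $\mathcal Q$ exactly.

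**Lemma 3.4** *Let $G=G_{L-1}$. Every $(\varepsilon,q^{-2})$-solution of $\mathcal Q$ satisfies*

$$y_{oG}(0,G^*)>\frac1{2\kappa^2}>y_{oG}(0,1-G^*).$$

*Proof* Call a register *right* in an assignment if it has its true value, and *wrong* otherwise. Put

$$d(u,v)=\sum_{c\ne v^*}y_{uv}(u^*,c)+\frac3q.$$

If $u$ is right and $w$ is wrong, then either $u$ is right and $v$ is wrong, or $v$ is right and $w$ is wrong. Lemma 2.2 for $W=(u,v,w,o)$ gives

$$d(u,w)\le\kappa^2\big(d(u,v)+d(v,w)\big). \tag{14}$$

Consequently, Lemma 2.3 applies along every sequence of registers.

Consider (12) with all parameters except $\zeta=\xi_k$ fixed, and write it as $u_\zeta=v_0+\zeta v_1$. The sets

$$Z_\zeta=\{(c_0,c_1)\ne(v_0^*,v_1^*)\mid c_0+\zeta c_1=v_0^*+\zeta v_1^*\},\qquad\zeta\in\mathbb F,$$

are disjoint and have $q-1$ elements each. Let $i\in\{0,1\}$. In an assignment for $(u_\zeta,v_0,v_1,o)$ in which $u_\zeta$ is right and $v_i$ is wrong, the values of $(v_0,v_1)$ lie in $Z_\zeta$. Lemma 2.2 with $Z''=\emptyset$ gives

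$$d(u_\zeta,v_i)\le\kappa^2\big(y_{v_0v_1}[Z_\zeta]+6/q\big).$$

By Lemma 2.1, the total mass of $y_{v_0v_1}$ is at most $\kappa(2\kappa+1)\le3\kappa^2$. Hence

$$\frac1q\sum_\zeta d(u_\zeta,v_i)\le\frac{9\kappa^4}{q}. \tag{15}$$

Let $\mathbb E$ denote the average over $\xi\in\mathbb F^m$. For $j<t$, the relations (12) join $H_t(\xi)$ to $G_j$ by a path of $m$ links. By (15), each link has average at most $9\kappa^4/q$. Lemma 2.3 gives

$$\mathbb E\,d(H_t(\xi),G_j)\le\theta:=\frac{9m\kappa^{2m+4}}{q},\qquad j<t. \tag{16}$$

If $G_t=1-G_jG_{j'}$ is wrong, one of its inputs is wrong. Lemma 2.2 for $(H_t(\xi),G_t,G_j,G_{j'})$ and (16) yield

$$\mathbb E\,d(H_t(\xi),G_t)\le2\kappa^2\theta. \tag{17}$$

A constant gate is never wrong. In that case Lemma 2.2 with $Z'=Z''=\emptyset$ gives the bound $6\kappa^2/q$, so (17) still holds. For the same reason, $d(o,H_0(\xi))\le6\kappa^2/q$.

By (13), if $H_t(\xi)$ is right and $H_{t+1}(\xi)$ is wrong, then $G_t$ is wrong. Apply Lemma 2.2 to $(H_t(\xi),H_{t+1}(\xi),G_t,o)$, with the same set used twice. With (17), this gives

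$$\mathbb E\,d(H_t(\xi),H_{t+1}(\xi))\le4\kappa^4\theta.$$

The sequence $o,H_0(\xi),\dots,H_{L-1}(\xi),G$ has $L+1\le2L$ links, each with average at most $4\kappa^4\theta$. Its endpoints do not depend on $\xi$. Lemma 2.3 and (11) now give

$$d(o,G)\le\kappa^{2m+2}\cdot2L\cdot4\kappa^4\theta=\frac{72\,mL\kappa^{4m+10}}{q}<\frac1{2\kappa^2}.$$

This proves the second inequality of the lemma.

In every assignment for $(o,G,o,o)$, the register $o$ has value 0. Hence Lemma 2.1 gives

$$1\le\kappa^2\Big(\sum_cy_{oG}(0,c)+\frac2q\Big)\le\kappa^2\big(y_{oG}(0,G^*)+d(o,G)\big),$$

and the first inequality follows. □

**Theorem 3.2** *Fix $\tau\in(0,1)$ and consider the following task. The input is a system with $N$ nonzero entries, in which $A$, $-B$, $b$ have entries in $\{0,1\}$, and which is promised to have an exact 0/1 solution. The output is an $(\varepsilon,N^{-\tau})$-solution written in binary, where*

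$$\frac{1+\varepsilon}{1-\varepsilon}=2^{(\log N)^{1-\tau}}.$$

*If a deterministic algorithm performs this task in work space $(\log N)^{O(1)}$, then every problem in* P *can be solved in polylogarithmic space, and* EXP = PSPACE. *In particular, the same conclusion follows from an* NC *algorithm for the task.*

*Proof* Choose an integer $a$ with $a>(a+2)(1-\tau)$. Given a circuit, insert unused constant gates so that it has $L=2^m$ gates and $m$ exceeds a constant depending on $\tau$. Construct $\mathcal Q$ with $\kappa=2^{m^a}$.

By (11), $\log q=\Theta(m^{a+1})$. The number of registers lies between $q^m$ and $q^{m+2}$. Every quadruple contributes at least one and at most $25q^4$ nonzero entries. Thus

$$q^{4m}\le N\le25q^{4m+12},\qquad\log N=\Theta(m^{a+2}).$$

For large $m$, it follows that $2^{(\log N)^{1-\tau}}\le\kappa$ and $N^{-\tau}\le q^{-2}$. Increasing either tolerance only weakens (3), so Lemma 3.4 applies to the output of the algorithm. The value of the circuit is found by comparing $y_{oG}(0,0)$ with $y_{oG}(0,1)$.

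The prime $q$ and any bit of the description of $\mathcal Q$ can be computed by enumeration in space $O(\log N)$. Recomputing input and output bits when needed, we evaluate the circuit in space $(\log N)^{O(1)}=(\log L)^{O(1)}$. By P-completeness, every problem in P then has a polylogarithmic-space algorithm.

A language in EXP becomes a language in P when inputs of length $n$ are padded to a suitable length $2^{n^{O(1)}}$. It can therefore be decided in space $n^{O(1)}$, which gives EXP = PSPACE. Finally, uniform bounded fan-in circuits of polylogarithmic depth can be evaluated in polylogarithmic space [21], which proves the assertion about NC. □

**Remark 3.2** Taking $\tau=1/2$ shows that the conclusion holds for every fixed $\varepsilon<1$ with $\delta=N^{-1/2}$. The permitted factor cannot be raised to $2N^\tau$. For that value, $1-\varepsilon\le N^{-\tau}$, and the zero vector satisfies (3).

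## 4 Application to traffic equilibrium problems

The capacitated traffic model in [3] has nonnegative constraint data, so the obstruction at fixed relative accuracy does not apply to it. We show that an obstruction remains at inverse-polynomial accuracy. The route subproblem of (2) couples all routes, so we count the linear steps spent inside it. The slack subproblem is entrywise and costs nothing.

Take $\mathcal P_m$ with $\varepsilon=0$, and let $C=(A,-B)$. We regard this 0/1 matrix as a link-route incidence matrix. Each column is the single prescribed route of an origin/destination pair, and consecutive links are joined by free uncapacitated connectors. Every link has capacity 1 and travel cost 1. The travel disutility of a pair is constant and equals twice the number of links on its route.

With route flows $z$ and slacks $\sigma$, the equilibrium problem is (1) with

$$f(z)=-C^\top\mathbf 1,\qquad g(\sigma)=0,\qquad Cz+\sigma=\mathbf 1,\quad z,\sigma\ge0. \tag{18}$$

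Let $w=-\lambda$ be the toll vector. For $z,\sigma\ge0$ we use the stopping test of [3], without the normalization of its first term:

$$\max\big\{\|\min(z,C^\top(w-\mathbf 1))\|_\infty,\ \|\min(\sigma,w)\|_\infty,\ \|Cz+\sigma-\mathbf 1\|_\infty\big\}\le\nu. \tag{19}$$

The number of link-route incidences is $N$.

**Theorem 4.1** *Apply Algorithm 1 to (18), using only linear steps and entrywise operations. Then at least $N^{1/5}/200$ linear steps are needed to satisfy (19) with $\nu=N^{-3}$.*

*Proof* Identify each slack with its link. A vector for (18) is then a pair of vectors on $\mathcal I$, the second supported on the rows. The zero-padded matrices $C$ and $C^\top$ and the projection on the rows belong to $\mathcal A$. Thus every matrix allowed in a linear step for (18) has its blocks in $\mathcal A$, and the method can be simulated on $\mathcal P_m$ with the same number of steps. By Theorem 3.1, it suffices to convert $z$ entrywise into a $(0,N^{-1/2})$-solution of $\mathcal P_m$.

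In $\mathcal P_m$ we have $b-B\mathbf 1=\mathbf 1$. Therefore

$$C\begin{pmatrix}x\\\mathbf 1-y\end{pmatrix}-\mathbf 1=Ax+By-b. \tag{20}$$

In particular, there is a 0/1 vector $z^\circ$ with $Cz^\circ=\mathbf 1$.

Suppose that (19) holds, and put $s=C^\top(w-\mathbf 1)$ and $r=\mathbf 1-Cz$. All entries of $s,w,r$ are at least $-\nu$, and all entries of $z,\sigma$ are at most $1+\nu$. There are at most $N$ links and at most $N$ routes.

If $w_a>\nu$, then $\sigma_a\le\nu$ and $(Cz)_a\ge1-2\nu$. Some route $j$ through $a$ then has $z_j>\nu$, so $s_j\le\nu$. This gives $w_a\le N+(N+1)\nu$. Hence $\|w\|_\infty\le2N$ and $\|s\|_1\le3N^2$.

Since $(z-z^\circ)^\top s=-r^\top(w-\mathbf 1)$, we obtain from (19)

$$\begin{aligned}
\mathbf 1^\top r&=z^\top s-(z^\circ)^\top s+\sigma^\top w+(r-\sigma)^\top w\\
&\le(2N+3N^2)\nu+N\nu+2N^2\nu+2N^2\nu\ \le\ 8N^2\nu.
\end{aligned}$$

Together with $r\ge-\nu\mathbf 1$, this gives $\|r\|_\infty\le9N^2\nu$.

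Write $z=(z_x,z_y)$, and set $x=z_x$ and $y=\max(0,\mathbf 1-z_y)$. The truncation changes each entry by at most $\nu$, and each row contains at most one $y$-variable. By (20),

$$\|Ax+By-b\|_\infty\le10N^2\nu=10/N\le N^{-1/2},$$

where the last inequality uses $N\ge q^4>100$. □

## 5 Conclusions

Width-independent iteration bounds do not extend from nonnegative constraints to structured variational inequalities with $A\ge0$ and $B\le0$. At any fixed relative tolerance below 1 and absolute tolerance $N^{-1/2}$, the methods of Algorithm 1 need polynomially many steps, even with exact subproblem solutions and exact weighted linear solves. Unless EXP = PSPACE, no NC algorithm reaches this accuracy either. For capacitated traffic equilibrium with prescribed routes, such methods need polynomially many linear steps at inverse-polynomial accuracy when the work inside the subproblems is counted.

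These are asymptotic worst-case results, and the instances are very large. We do not know the optimal exponent in Theorem 3.1. The reduction in Theorem 3.2 has quasi-polynomial size, and we have not proved P-completeness under logarithmic-space reductions.
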